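# On Rounding the Group Testing Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does it matter how the linear programming (LP) relaxation of group testing is rounded? We answer this for noiseless Bernoulli designs with $k=\Theta(n^\theta)$ defectives, $0<\theta<1$. Off one boundary curve of parameters, we find the limiting shape of every LP optimum. In a range of rates, almost all defectives receive nearly the same weight $\zeta\in(0,1/2)$, while only $o(k)$ nondefectives receive non-negligible weight. It follows that four standard rounding rules have exactly the rate of the DD algorithm, which is at most $0.531$. In contrast, a small positive threshold recovers the defective set, up to $o(k)$ errors, at rates approaching $\ln 2\approx0.693$. Adding a second, reweighted LP gives an exact recovery algorithm that beats DD for all $\theta<1/2$ and attains the capacity of Bernoulli testing for $\theta\ge0.446$.

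## I. Introduction

In group testing, $k$ of $n$ items are defective, and we look for them by testing pools of items. A test is positive if its pool contains a defective, and negative otherwise. In the nonadaptive problem all $T$ pools are fixed beforehand, and a detection algorithm then produces an estimate $\hat{\mathcal K}$ of the defective set $\mathcal K$.

Throughout, $\mathcal K$ is a uniformly random $k$-set, with $k=\Theta(n^\theta)$ for a fixed $\theta\in(0,1)$. We put $x_{ti}=1$ if item $i$ is in test $t$, and $x_{ti}=0$ if not. We write $L=\ln(n/k)$.

**Definition 1.** In a *Bernoulli design* the $x_{ti}$ are independent Bernoulli$(p)$ variables. A sequence of such designs has *parameters* $(\nu,r)\in(0,\infty)^2$ if $kp\to\nu$ and $kL/T\to r$. Its *rate* $\log_2\binom nk/T$ then tends to $r/\ln2$.

**Definition 2.** An algorithm achieves *exact recovery* if $\mathbb P(\hat{\mathcal K}=\mathcal K)\to1$, and *approximate recovery* if $|\hat{\mathcal K}\triangle\mathcal K|/k\to0$ in probability. Its *maximum rate* $R^*$ is the supremum of the limiting rates of Bernoulli designs on which it achieves exact recovery.

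The largest maximum rate of any algorithm is the Bernoulli capacity [2], [12],
$$C=\max_{\nu>0}\min\Big\{H_2(e^{-\nu}),\ \frac{\nu e^{-\nu}}{\ln2}\frac{1-\theta}\theta\Big\}\le\frac1{e\ln2}\frac{1-\theta}\theta,\tag{1}$$
where $H_2$ is the binary entropy. The DD algorithm discards the items in negative tests and reports those left alone in some positive test. Aldridge, Baldassini and Johnson [3] proved that
$$R^*_{\rm DD}\ge R_0:=\frac1{e\ln2}\min\Big\{1,\frac{1-\theta}\theta\Big\}.$$
Here $1/(e\ln 2)\approx0.531$, and $R_0=C$ for $\theta\ge1/2$.

Our subject is the LP relaxation of Malioutov and Malyutov [11] (see also [6]):
$$\begin{aligned}\text{minimise }&\textstyle\sum_i z_i\quad\text{over } z\ge0,\\ \text{subject to }&\textstyle\sum_i x_{ti}z_i\ge1\ \text{ for positive }t,\\ &\textstyle\sum_i x_{ti}z_i=0\ \text{ for negative }t.\end{aligned}\tag{2}$$
Aldridge [1] lists four ways to turn an optimum $z$ into an estimate:

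1. The *crude rule* outputs $\{i:z_i=1\}$ if $z$ is integral, and otherwise declares an error.
2. The *support rule*, from [11], outputs $\{i:z_i>0\}$.
3. The *$\tau$-threshold rule* outputs $\{i:z_i\ge\tau\}$. The suggestion in [1] is $\tau=1/2$.
4. The *randomised rule* includes each $i$ independently with probability $z_i$.

He proves that every rule which outputs the support of an integral optimum has $R^*\ge R^*_{\rm DD}\ge R_0$ [1, Theorem 9]. As far as we know, this is still the best rate proved for LP decoding of Bernoulli tests (see the survey [4]). The argument concerns only integral optima, so it cannot tell one rule from another.

We ask whether the rule matters, and whether a fractional optimum still identifies the defectives. Our main result describes the optimum (Theorem 3). It shows that the four rules above all have maximum rate exactly $R_0$ (Theorem 6). It also shows that they waste information: a threshold of $0$ is too low and $1/2$ is too high, but small positive thresholds give approximate recovery at rates approaching $\ln2$ (Theorem 7). Solving a second LP gives exact recovery above $R_0$ for every $\theta<1/2$, and extends the range in which an LP approach attains (1) from $\theta\ge1/2$ to $\theta\ge0.446$ (Theorem 8).

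The closest work on fractional optima that we know is by Arpino, Dmitriev and Grometto [5], who find the LP value of an unplanted random covering problem up to constant factors. The rate $\ln2$ for approximate recovery is also achieved by separate decoding of items [13], and there is evidence of computational hardness at higher rates for small $\theta$ [9]. What is new here is that the optimum of (2) reaches it. For other designs, the SCOMP algorithm does not beat DD with near-constant column weights [7], while a spatially coupled design can be decoded efficiently at the best possible rate [8].

## II. The LP optimum has three phases

Define
$$r_1(\nu)=\begin{cases}\nu e^{-\nu}(\nu-\ln\nu)&\nu<1,\\ \nu e^{-\nu}&\nu\ge1,\end{cases}\qquad r_2(\nu)=\nu\ln\frac1{1-e^{-\nu}}.$$
With $x=\nu e^{-\nu}$, the value $r_1$ is either $x\ln(1/x)$ or $x$, so $r_1\le1/e$. The maximum of $r_2$ is $(\ln2)^2$, at $\nu=\ln2$. We show below that $r_1<r_2$.

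**Theorem 3.** *Consider Bernoulli designs with parameters $(\nu,r)$, where $r\ne r_1(\nu)$. There are constants $\zeta=\zeta(\nu,r)$ and $\beta=\beta(\nu,r)$, given by Lemma 4, such that for each fixed $\epsilon>0$, with probability tending to $1$, every optimum $z$ of (2) satisfies:*

*(a) $\sum_{i\in\mathcal K}|z_i-\zeta|\le\epsilon k$;*

*(b) $\big|\sum_{j\notin\mathcal K}z_j-\beta k\big|\le\epsilon k$;*

*(c) at most $\epsilon k$ nondefectives have $z_j\ge\epsilon$.*

*The constants fall into three phases:*

| Range | Defectives | Nondefectives |
|---|---|---|
| $r<r_1$ | $\zeta=1$ | $\beta=0$ |
| $r_1<r<r_2$ | $0<\zeta<1/2$ | $\beta>0$ |
| $r\ge r_2$ | $\zeta=0$ | $\beta>0$ |

In the middle phase the nondefectives hold a constant fraction of the total weight, but it is spread so thinly that the defectives stand out. For example, when $\nu=1/2$, numerical evaluation shows that $\zeta$ drops from $1$ to $1/3$ at rate $0.522$, equals $1/4$ near rate $0.582$, and reaches $0$ at rate $0.673$.

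We use the following conventions. "With high probability" (whp) means with probability tending to $1$. Terms $o(\cdot)$ involving random quantities hold in probability, uniformly over all optima $z$. Let $P$ be the set of positive tests, and $m_t$ the number of defectives in test $t$. The fraction of tests with $m_t=m$ tends to $\pi_m=e^{-\nu}\nu^m/m!$.

Since $pT\sim\nu L/r$ and $\ln n=O(L)$, a Chernoff bound gives a constant $D$ such that whp every item is in at most $DL$ tests. Every optimum has $z_i\le1$ and $\sum_iz_i\le k$, the latter because the indicator of $\mathcal K$ is feasible.

### A. A program in two variables

Let $\phi(x)=x\ln x-x+1$, with $\phi(0)=1$, and let $\sigma=r/\nu-e^{-\nu}$. For $d\in\mathbb R$ and $\alpha\ge0$, put
$$\Phi(d,\alpha)=\sup_{u\ge0}\{ud-\alpha(e^u-1)\}.$$
This is nonnegative and jointly convex. For $\alpha>0$ it equals $\alpha\,\phi(\max\{1,d/\alpha\})$. For $\alpha=0$ it is infinite if $d>0$ and zero otherwise. Consider the program
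$$\begin{aligned}\text{minimise }&s+\alpha/\nu\quad\text{over }s\in[0,1],\ \alpha\ge0,\\ \text{subject to }&\sum_{m\ge1}\pi_m\Phi(1-ms,\alpha)\le\sigma\alpha.\end{aligned}\tag{3}$$
Informally, each defective has weight $s$ and the nondefectives have total weight $\alpha k/\nu$. A test with $m$ defectives needs a further $1-ms$. The constraint says that enough nondefectives have the unusual pattern of tests needed to supply it.

**Lemma 4.** *We have $r_1<r_2$. If $r\ne r_1$, then (3) has a unique minimiser $(\zeta,a)$, and $\zeta$ and $\beta:=a/\nu$ obey the table in Theorem 3. If $r>r_1$, the constraint is tight at the minimiser and $0<a<1-\zeta$.*

*Proof.* If $\sigma<0$, then $r<r_1$ and only $(1,0)$ is feasible. If $\sigma=0$ and $r\neq r_1$, then $\nu<1$ and $r<r_1$. The constraint becomes $\alpha\ge1-s$, so $(1,0)$ is again the unique minimiser.

Now let $\sigma>0$. For $s<1$, the smallest feasible $\alpha$ is the unique root $\alpha(s)\in(0,1-s)$ of
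$$\sum_{m\ge1}\pi_m\phi(g_m)=\sigma,\qquad g_m=\max\Big\{1,\frac{1-ms}\alpha\Big\}.\tag{4}$$
Set $\alpha(1)=0$. The feasible set is convex, so $F(s)=s+\alpha(s)/\nu$ is convex.

Define $\gamma>1$ by $\pi_1\phi(\gamma)=\sigma$, and let $s_1=(\gamma-1)/(2\gamma-1)\in(0,1/2)$. By (4), $g_2=1$ precisely when $s\ge s_1$, and then $\alpha(s)=(1-s)/\gamma$. Thus $F$ is affine on $[s_1,1]$ with slope $1-1/(\nu\gamma)$. This slope has the sign of $r-r_1$. For $\nu\ge1$ both are positive, and for $\nu<1$ the claim follows from $\pi_1\phi(1/\nu)=e^{-\nu}(\nu-1-\ln\nu)$.

On $[0,s_1)$, the function $F$ is strictly convex. Indeed, suppose it were affine between two points. The constraint would be tight along the corresponding segment, so each term $\Phi(1-ms,\alpha)$ would be affine there. Strict convexity of $\phi$ then forces $g_1$ and $g_2$ to agree at the two ends. As $1/\alpha=2g_1-g_2$, the ends coincide.

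So for $r\ne r_1$ the minimiser is unique. It is $\zeta=1$ if $r<r_1$, and satisfies $\zeta\le s_1$ if $r>r_1$.

The function $\phi(\max\{1,\cdot\})$ is continuously differentiable, and implicit differentiation of (4) gives
$$F'(s)=1-\frac{\sum_{m\ge1}\pi_m\,m\ln g_m}{\nu\sum_{m\ge1}\pi_m\,g_m\ln g_m}.\tag{5}$$
At $s=0$ all the $g_m$ equal the root $g>1$ of $(1-e^{-\nu})\phi(g)=\sigma$, and $F'(0)=1-1/((1-e^{-\nu})g)$. This has the sign of $r-r_2$, because
$$(1-e^{-\nu})\,\phi\Big(\frac1{1-e^{-\nu}}\Big)=\frac{r_2}\nu-e^{-\nu}.$$
Hence $\zeta>0$ precisely when $r<r_2$.

Finally, $r_1<r_2$ is immediate for $\nu\ge1$. For $\nu<1$, take $r=r_1$. Then $F$ is constant on $[s_1,1]$ and strictly convex before it, so $F'(0)<0$ and $r_1<r_2$. ∎

### B. A cheap fractional cover

**Lemma 5.** *If $r\neq r_1$, the value of (2) is at most $(\zeta+\beta+o(1))k$.*

*Proof.* This is trivial if $r<r_1$, so let $r>r_1$. Fix $\epsilon>0$, and put $\alpha=(1+\epsilon)a$. Let $\tilde g_0=0$ and $\tilde g_m=\max\{1,(1-m\zeta)/\alpha\}$ for $m\ge1$. By (4), for some $\eta>0$,
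$$\sum_{m\ge0}\pi_m\phi(\tilde g_m)=(1-2\eta)\,r/\nu .$$

Condition on the columns of the defectives. Let $Q$ be the law of a column with independent Bernoulli$(p\tilde g_{m_t})$ entries. Let $\rho$ be its likelihood ratio with respect to a Bernoulli$(p)$ column. Under $Q$, $\ln\rho$ is a sum of bounded independent terms, with variance $O(L)$ and mean
$$p\sum_t\phi(\tilde g_{m_t})+O(Tp^2)=(1-2\eta+o(1))L.$$
Fixing one entry changes this sum by $O(1)$. So Chebyshev's inequality gives $Q(\rho\le e^{(1-\eta)L}\mid x_t=1)\to1$, uniformly over $t\in P$.

Give each defective weight $\zeta$. Give a nondefective $j$ with column $\mathbf x_j$ the weight
$$z_j=(1+\epsilon)\,\frac\alpha\nu\,\frac k{n-k}\,\rho(\mathbf x_j)\,\mathbf 1\{\rho(\mathbf x_j)\le e^{(1-\eta)L}\}.$$
These weights are independent, are $O(e^{-\eta L})$, and vanish on items in negative tests. Their expected total is at most $(1+\epsilon)\alpha k/\nu$. Their expected sum in a test $t\in P$ is $(1+\epsilon+o(1))\alpha\tilde g_{m_t}$.

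By Chernoff bounds, except with probability $(T+1)\exp(-\Omega(e^{\eta L}))$, the total is at most $(1+\epsilon)^2\alpha k/\nu$ and each $t\in P$ receives at least $\alpha\tilde g_{m_t}\ge1-m_t\zeta$. We then have a feasible point of cost at most $(\zeta+(1+\epsilon)^3\beta)k$. ∎

### C. The weights of the defectives

Call a nondefective an *intruder* if it is in no negative test. Only defectives and intruders can have positive weight. For a constant $U$ and a vector $u\in[0,U]^P$, define
$$\ell_j(u)=\sum_{t\in P}x_{tj}u_t,\qquad\lambda(u)=L-p(T-|P|)+p\sum_{t\in P}(e^{u_t}-1).$$
Whp both are $O(L)$, uniformly in $j$ and $u$.

Given the defective columns, the mean of $e^{\ell_j(u)}\mathbf 1\{j\text{ is an intruder}\}$ is
$$(1-p)^{T-|P|}\prod_{t\in P}\big(1+p(e^{u_t}-1)\big)\le e^{\lambda(u)-L}.$$
So for a fixed $u$ and any real $w$, Markov's inequality gives
$$\mathbb P\big(j\text{ is an intruder},\ \ell_j(u)\ge\lambda(u)+w\big)\le\frac kn\,e^{-w}.\tag{6}$$

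For fixed $\epsilon>0$ and large $n$, the probability that at least $\epsilon k$ intruders have $\ell_j(u)\ge\lambda(u)+\epsilon L$ is therefore at most $(e^{1-\epsilon L}/\epsilon)^{\epsilon k}=e^{-\Omega(kL)}$. Recall that $z_j\le1$ and $\sum z_j\le k$. By a union bound,
$$\sum_{j\notin\mathcal K}z_j\big(\ell_j(u)-\lambda(u)\big)^+=o(kL)\tag{7}$$
uniformly over any family of $e^{O(k)}$ vectors $u$ determined by the defective columns.

Write $d_t=1-\sum_{i\in\mathcal K}x_{ti}z_i$. Summing the constraints of (2) with coefficients $u_t$ gives
$$\sum_{t\in P}u_td_t\le\sum_{j\notin\mathcal K}z_j\ell_j(u).\tag{8}$$

*Proof of Theorem 3(a) and (b).* Let $\alpha_z=(\nu/k)\sum_{j\notin\mathcal K}z_j\in[0,\nu]$. Combining (7) and (8) and dividing by $T$, we get
$$\frac1T\sum_{t\in P}\big[u_td_t-\alpha_z(e^{u_t}-1)\big]\le\sigma\alpha_z+o(1)\tag{9}$$
for all $u$ in such a family.

Let $\Phi_U$ be defined like $\Phi$, but with $0\le u\le U$. It is Lipschitz, and takes values in $[0,U]$ when $d\le1$. Fix an integer $N$, and round $\alpha_z$ and the $z_i$, $i\in\mathcal K$, down to multiples of $1/N$. Write $\tilde\alpha$ and $\tilde d_t$ for the resulting values. There are $e^{O(k)}$ possible roundings. For each, choose $u_t$ to attain $\Phi_U(\tilde d_t,\tilde\alpha)$. Since $\sum_tm_t=O(T)$, inequality (9) gives
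$$\frac1T\sum_{t\in P}\Phi_U(\tilde d_t,\tilde\alpha)\le\sigma\alpha_z+O(1/N)+o(1).$$

For a fixed rounding, the left side is an average of $T$ independent variables in $[0,U]$, with negative tests contributing zero. As $T/k\to\infty$, Hoeffding's inequality shows that all these averages are simultaneously within $o(1)$ of their means.

Given $m_t=m$, the defectives in test $t$ form a uniform $m$-subset of $\mathcal K$. Sampling them with replacement instead changes the mean by $o(1)$. Let $Z_1,Z_2,\dots$ be independent samples from the empirical distribution $\mu_z$ of $(z_i)_{i\in\mathcal K}$. Undoing the rounding costs another $O(1/N)$, and $N$ is arbitrary. So for each fixed $U$,
$$\sum_{m\ge1}\pi_m\,\mathbb E\,\Phi_U(1-Z_1-\dots-Z_m,\alpha_z)\le\sigma\alpha_z+o(1).\tag{10}$$
Lemma 5 also gives
$$\mathbb EZ_1+\alpha_z/\nu\le\zeta+\beta+o(1).\tag{11}$$

Let $\mathcal C_U$ be the set of pairs $(\mu,\alpha)$, with $\mu$ a law on $[0,1]$ and $\alpha\in[0,\nu]$, that satisfy (10) and (11) with $1/U$ in place of $o(1)$. These sets are compact in the weak topology and decrease with $U$. Each of them whp contains $(\mu_z,\alpha_z)$ for all optima $z$. It therefore suffices to show that any $(\mu,\alpha)$ in their intersection has $\alpha=a$ and $\mu$ equal to the point mass at $\zeta$.

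By monotone convergence, such a pair satisfies (10) with $\Phi$ in place of $\Phi_U$ and no error term. By Jensen's inequality, $(\mathbb EZ_1,\alpha)$ is feasible for (3). By (11) and Lemma 4, it equals $(\zeta,a)$.

If $\zeta=1$, we are done. Otherwise the constraint in (3) is tight, so Jensen's inequality is an equality for $m=1$:
$$\mathbb E\,\Phi(1-Z_1,a)=\Phi(1-\zeta,a).$$
The convex function $\Phi(\cdot,a)$ is strictly convex near $1-\zeta>a$. Hence $Z_1=\zeta$ almost surely. ∎

### D. The weights of the nondefectives

The idea is to lower $u$ slightly on the tests containing heavy nondefectives. If there are many such items, this has a first-order effect on one side of (8) that the other side cannot match.

*Proof of Theorem 3(c).* For $r<r_1$ this follows from (b), so let $r>r_1$. Take $g_m$ from (4) at $(\zeta,a)$. Put $u^*_t=\ln g_{m_t}$, $U=\ln g_1$ and $\lambda^*=\lambda(u^*)$. By (4),
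$$\lambda^*=p\sum_{t\in P}g_{m_t}u_t^*+o(L)=(c+o(1))L$$
for a constant $c>0$.

Let $0\le u\le u^*$ and $\Delta=u^*-u$. Wherever $u^*_t>0$ we have $ag_{m_t}=1-m_t\zeta\le1$. Parts (a) and (b) therefore give, uniformly in $u$,
$$\sum_{t\in P}u_td_t=a\sum_{t\in P}g_{m_t}u_t+o(kL),$$
$$\lambda(u)\sum_{j\notin\mathcal K}z_j=a\sum_{t\in P}\big(g_{m_t}u^*_t+e^{u_t}-g_{m_t}\big)+o(kL).$$
The second main term minus the first is $\sum_t ag_{m_t}(\Delta_t-1+e^{-\Delta_t})\le\frac12\sum_t\Delta_t^2$. So (8) yields
$$\sum_{j\notin\mathcal K}z_j\big(\lambda(u)-\ell_j(u)\big)\le\frac12\sum_{t\in P}\Delta_t^2+o(kL).\tag{12}$$

Fix $\tau>0$. We choose small constants $\delta,\xi,\eta\in(0,1)$, in that order. Call an intruder *tight* if $|\ell_j(u^*)-\lambda^*|\le\eta^2L$. Applying (7) and (12) to $u^*$ gives $\sum_{j\notin\mathcal K}z_j|\ell_j(u^*)-\lambda^*|=o(kL)$. So all but $o(k)$ of the nondefectives with $z_j\ge\tau$ are tight.

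Let $h=\lceil\delta k\rceil$ and $f=\lceil2\eta h\rceil$. For a set $H$ of $h$ nondefectives, let $u^H$ equal $(1-\xi)u^*$ on the positive tests that meet $H$, and $u^*$ on the others. We claim that whp, for every set $H$ of $h$ tight items, fewer than $f$ intruders outside $H$ have $\ell_j(u^H)\ge\lambda(u^H)+\eta L$.

To see this, apply (6) to the items of $H$. Then condition on their columns, which fixes $u^H$, and apply (6) to the other items. The claim fails with probability at most
$$\binom nh\Big(\frac kne^{\eta^2L}\Big)^h\binom nf\Big(\frac kne^{-\eta L}\Big)^f\le e^{O(k)-\eta^2hL}\to0.$$

Now suppose that an optimum has at least $2h$ nondefectives with $z_j\ge\tau$. Choose $h$ tight ones to form $H$. At most $hDL$ tests meet $H$, so
$$\lambda^*-\lambda(u^H)\le p\,hDL\,\xi Ue^U\le\xi\lambda^*/2,$$
provided $\delta$ is below a constant that does not depend on $\xi$ or $\eta$. For $j\in H$ we have $\ell_j(u^H)=(1-\xi)\ell_j(u^*)$, and hence
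$$\lambda(u^H)-\ell_j(u^H)\ge\xi\lambda^*/2-\eta^2L.$$

By the claim, the other nondefectives contribute at least $-O(\eta kL)$ to the left side of (12) at $u=u^H$. The implied constant depends only on $\theta,\nu,r$. The right side is at most $\frac12hDL\xi^2U^2+o(kL)$. Dividing by $hL$ gives
$$\tfrac12\,c\,\tau\xi\le\tfrac12DU^2\xi^2+O(\eta/\delta)+o(1).$$
This is false if $\xi<c\tau/(DU^2)$ and $\eta$ is small enough. So whp every optimum has fewer than $2h$ such items. Since $\tau$ and $\delta$ can be arbitrarily small, (c) follows. ∎

## III. The four standard rules do not beat DD

**Theorem 6.** *Let $\theta\in(0,1)$. With Bernoulli designs, the crude rule, the support rule, the randomised rule and each $\tau$-threshold rule with $1/2\le\tau\le1$ have maximum rate exactly $R_0$. This holds whichever optimum the LP solver returns.*

*Proof.* The lower bound is [1, Theorem 9]. By (1), it remains to exclude exact recovery at a limiting rate above $1/(e\ln2)$.

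Suppose that some sequence of designs achieves this. Fano's inequality gives
$$(1-o(1))\log_2\binom nk\le T\,H_2\big((1-p)^k\big).$$
So the rate is bounded, and $kp$ stays away from $0$ and $\infty$. A subsequence therefore has parameters $(\nu,r)$ with $r>1/e\ge r_1(\nu)$. Theorem 3 applies to it, with $\zeta<1/2$ and $\beta>0$.

Whp some nondefective has positive weight, so the support rule fails. Whp the average weight of the defectives is below $1/2$, so the crude and threshold rules fail. By the AM–GM inequality, the randomised rule then includes all the defectives with probability at most $2^{-k}$. Each case is a contradiction. ∎

These rules have $R^*\ge R^*_{\rm DD}\ge R_0$, so the theorem also confirms that $R^*_{\rm DD}=R_0$.

## IV. Rules that beat DD

### A. Small thresholds

**Theorem 7.** *Consider Bernoulli designs with parameters $(\nu,r)$, where $r\ne r_1(\nu)$, and fix $\tau>0$. If $\tau<\zeta(\nu,r)$, the $\tau$-threshold rule achieves approximate recovery. If $\tau>\zeta(\nu,r)$, it outputs only $o(k)$ items. The supremum of the rates $r/\ln2$ at which some $\nu$ and some fixed $\tau>0$ give approximate recovery is $\ln2$.*

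*Proof.* The first two statements follow from Theorem 3(a) and (c). If $\nu=\ln2$ and $1/e<r<(\ln2)^2$, then $\zeta>0$. If $r>(\ln2)^2$, then $\zeta=0$ for every $\nu$. ∎

The threshold need not be very small. Take $\nu=1/2$ and $r=0.4$, which is rate $0.577$. At $s=1/4$, equation (4) gives $g_1\approx2.291$, $g_2\approx1.527$ and $g_m=1$ for $m\ge3$. Then (5) gives $F'(1/4)\approx-0.010$, so $\zeta>1/4$. On the same LP optimum, rounding at $1/4$ makes $o(k)$ errors, while rounding at $1/2$ misses almost every defective.

### B. Solving twice

To remove the remaining errors we use the *two-pass rule*, with constants $\tau>0$ and $W>1$.

1. Solve (2), and let $\mathcal S=\{i:z_i\ge\tau\}$.
2. Under the same constraints, minimise $\sum_{i\in\mathcal S}z_i+W\sum_{i\notin\mathcal S}z_i$.
3. Output the support of the new optimum.

This adapts the two-step reweighted $\ell_1$ method of Khajehnejad, Xu, Avestimehr and Hassibi [10] from compressed sensing. The use of single-defective tests and expansion to pass from approximate to exact recovery follows [7], [8].

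**Theorem 8.** *Consider Bernoulli designs with parameters $(\nu,r)$, where $r\ne r_1(\nu)$ and*
$$r<\min\Big\{r_2(\nu),\ \nu e^{-\nu}\frac{1-\theta}\theta\Big\}.$$
*Then $\zeta(\nu,r)>0$. For each fixed $\tau\in(0,\zeta)$ and each sufficiently large fixed $W$, the two-pass rule achieves exact recovery. Hence, with $\tau$ and $W$ chosen according to $\theta$ and the target rate,*
$$R^*_{\text{two-pass}}\ge\frac1{\ln2}\max_{\nu>0}\min\Big\{\nu\ln\frac1{1-e^{-\nu}},\ \nu e^{-\nu}\frac{1-\theta}\theta\Big\}.\tag{13}$$

Taking $\nu=1$ shows that the right side of (13) exceeds $R_0$ for all $\theta<1/2$. It also shows that it equals the capacity (1) whenever
$$\theta\ge\frac1{1-e\ln(1-e^{-1})}\approx0.4451.$$
Taking $\nu=\ln2$ shows that it equals $\ln2$ for $\theta\le1/(1+2\ln2)\approx0.419$.

*Proof.* Lemma 4 gives $\zeta>0$. For $i\in\mathcal K$, let $P_i$ be the set of tests in which $i$ is the only defective. These sets are disjoint. Each $|P_i|$ is binomial with mean $(\nu e^{-\nu}/r+o(1))L$, while $\ln k=(\theta/(1-\theta)+o(1))L$.

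A binomial variable with mean $\mu$ is at most $x\mu$ with probability at most $e^{-\mu\phi(x)}$ for $x<1$, and $\phi(x)\to1$ as $x\to0$. So our assumption on $r$ gives a constant $b>0$ such that whp $|P_i|\ge bL$ for all $i\in\mathcal K$. Fix $W\ge1+2D/b$, and put $\epsilon=b/(4W)$.

For $j\notin\mathcal K$, let $c_{ij}$ count the tests in $P_i$ that contain $j$, and write $c(A,J)=\sum_{i\in A,j\in J}c_{ij}$. We claim that for some $\delta>0$, whp
$$c(A,J)\le\epsilon L(|A|+|J|)\tag{14}$$
for all $A\subseteq\mathcal K$ with $|A|\le\delta k$ and all sets $J$ of nondefectives.

Condition on the defective columns, each of weight at most $DL$. Then $c(A,J)$ is binomial with mean at most $2\nu D\delta L|J|$. So for small $\delta$, a given pair violates (14) with probability at most
$$(2e\nu D\delta/\epsilon)^{\epsilon L(|A|+|J|)}\le n^{-2(|A|+|J|)}.$$
A union bound over nonempty $A$ and $J$ proves the claim.

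By Theorem 7, $|\mathcal S\triangle\mathcal K|=o(k)$. Now let $A$ consist of the defectives $i$ such that either $i\notin\mathcal S$, or more than half the tests in $P_i$ meet $\mathcal S\setminus\mathcal K$. Then
$$|A|\le|\mathcal K\setminus\mathcal S|+(2D/b)\,|\mathcal S\setminus\mathcal K|=o(k),$$
so whp (14) applies to every subset of $A$.

Let $z'$ be an optimum of the second program, so that $z'\le1$. Put
$$v_i=1-z_i'\quad(i\in\mathcal K),\qquad X=\sum_{j\in\mathcal S\setminus\mathcal K}z_j',\qquad Y=\sum_{j\notin\mathcal S\cup\mathcal K}z_j'.$$
Each test in $P_i$ contains nondefectives of total weight at least $v_i$. Sum this over $i\in\mathcal K\setminus A$ and over the tests in $P_i$ that avoid $\mathcal S\setminus\mathcal K$. This gives
$$\sum_{i\in\mathcal K\setminus A}v_i\le\frac{2D}b\,Y.\tag{15}$$

For $t\in P_i$ we also have $\sum_{j\notin\mathcal K}x_{tj}\min\{v_i,z'_j\}\ge v_i$. Summing over $i\in A$ and $t\in P_i$, and using (14),
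$$\begin{aligned}bL\sum_{i\in A}v_i&\le\sum_{i\in A}\sum_{j\notin\mathcal K}c_{ij}\min\{v_i,z'_j\}\\&=\int_0^1c\big(\{i\in A:v_i>s\},\{j\notin\mathcal K:z'_j>s\}\big)\,ds\\&\le\epsilon L\Big(\sum_{i\in A}v_i+X+Y\Big).\end{aligned}$$
By the choice of $\epsilon$, this gives
$$W\sum_{i\in A}v_i\le\frac{X+Y}2.\tag{16}$$

The items of $\mathcal K\setminus A$ lie in $\mathcal S$, so they have unit cost. By (15) and (16), the cost of $z'$ exceeds that of the indicator of $\mathcal K$ by at least
$$X+WY-\frac{2D}bY-\frac{X+Y}2\ge\frac{X+Y}2.$$
That indicator is feasible, so $X=Y=0$. Then (15) and (16) give $v=0$, and $z'$ is the indicator of $\mathcal K$. ∎

Theorem 3 allows $o(k)$ exceptional items, which is why the second program is used. We do not know whether a single LP followed by a fixed threshold can achieve exact recovery at a rate above $R_0$.
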